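# Made Smooth, Made Deep: Global Convergence of the Variational Formulation beyond Shallow Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Benko, Bousquet, Chlebicka and Miasojedow recast the training of a shallow network as a convex problem for a parameter density. They left open what happens when a second hidden layer destroys convexity. We prove that global convergence survives. If the second layer has a leaky activation and any width, finite or infinite, the population risk satisfies a global inequality of Łojasiewicz type. Consequently the gradient flow drives the risk to zero for **every square-integrable target** and from **every initialization that beats the zero network**. We assume no convergence or boundedness of the parameters, no richness of the initialization, and no spectral gap.

The rate is logarithmic for targets of positive smoothness and is uniform in the second width. The estimate persists, with explicit errors, under Sobolev regularization and for finite first layers. At any depth, for smooth upper layers with bounded weights, we show that the backpropagated error vanishes strongly in time average. This gives global convergence for orthogonal pyramidal networks and, in time average, for reversible residual networks.

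## 1 Introduction

Global convergence of multilayer training is best understood when the model is nearly linear or the data set is finite. Benko et al. (2026) treat one hidden layer and a continuum of data. They write the network as
$$Tu(x)=\int_\Omega h(\theta,x)\,u(\theta)\,d\theta$$
and penalize the density $u$ in a weighted Sobolev space. The objective is quadratic, its minimizer is almost $C^3$, and its gradient flow converges. They identify two hidden layers as the first case beyond their method. There they expect smooth minimizers only under additional structural assumptions, and they leave convergence of the flow open.

Earlier work does not settle this case.

- For the population risk, the mean-field theorems of Chizat and Bach (2018), Pham and Nguyen (2021), Sirignano and Spiliopoulos (2022) and Petit et al. (2026) are conditional: *if* the parameters converge in a suitable sense, the limit is optimal. The rates of Chizat et al. (2026) for shallow networks are local.
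- Chen et al. (2026), for three layers, and Nguyen and Mondelli (2020), for pyramidal networks, need no convergence assumption. They treat finite samples and use the least eigenvalue of a Gram matrix. For a continuum of data that gap is zero.
- Riedl et al. (2025) face nonconvexity and the missing gap together, for neural PDEs, and obtain weak convergence.

We study the network
$$f_\Phi(x)=\int_{\Omega_2}a_\eta\,\sigma\big(Tu_\eta(x)\big)\,d\pi(\eta),\qquad \Phi=(a,u),\tag{1}$$
whose density $u$ lives on $\Omega\times\Omega_2$. It is the density form of the feature-learning architecture of Chen et al. (2026).

**The obstruction.** Let $r$ be the residual and $z_\eta=Tu_\eta$. The gradient with respect to $u_\eta$ is a multiple of $T^*(r\,\sigma'(z_\eta))$. If this function is zero and $\sigma'>0$, universal approximation gives $r=0$; that is the argument of Pham and Nguyen (2021). But $T^*$ is compact. A *small* gradient only makes the product $r\,\sigma'(z_\eta)$ weakly small, and increasingly oscillatory preactivations could hide a residual of order one forever.

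**Why smoothness helps.** Energy dissipation gives weights of size $O(\sqrt t)$ and, along a sequence of times, gradients of size $o(1/\sqrt t)$. The range of $T$ is a Sobolev space $H^s$. We can therefore afford test functions whose $H^s$ norm grows linearly with the weights.

The natural choice $1/\sigma'(z)$ is too expensive. For $z=\lambda(x_1-\frac12)$, its norm is of order $\lambda^{s-1/2}$ for the leaky softplus, and infinite for the leaky ReLU. This is the mechanism behind the theorem of Dahlberg (1979). We build a substitute of linear cost, at the price of a small error. The construction uses local polynomial approximation in the spirit of Yomdin (1983). A Calderón–Zygmund stopping time makes it independent of the width.

**Contributions.**

- **A global gradient inequality.** Away from the zero network, $(1+|\Phi|)|\nabla\mathscr R(\Phi)|$ controls the risk $\mathscr R(\Phi)$, however large the weights are (Theorem 2).
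- **Unconditional convergence.** The flow reaches zero risk, and its regularized and finite-width versions become globally near-optimal (Theorem 3, Corollaries 4 and 5). Stationary densities are almost $C^3$ without any smallness assumption (Proposition 6).
- **Arbitrary depth.** Oscillations cannot hide the backpropagated error under a smooth finite head with bounded weights. For well-conditioned heads the risk tends to zero in time average (Theorem 7).

**Limitations.** The rate is logarithmic and deteriorates with the dimension. We do not know whether a polynomial rate holds. We prove convergence of the risk, not of the parameters. As in Benko et al. (2026), the first layer is trained through densities, and its neurons do not move. Theorems 2 and 3 fail for a plain ReLU in the second layer and for unrestricted deeper networks (Example 4).

## 2 Variational formulation

### 2.1 Two hidden layers and a global gradient inequality

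Let $I=[0,1]^d$, let $D\subset I$ be a Borel set, and let $f\in L^2(I)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(I)$, and set
$$\|\phi\|_{-s}=\sup\{\langle\phi,g\rangle:\|g\|_{H^s(I)}\le1\}.$$

A *first layer* is a bounded operator $T$ from a separable Hilbert space $U$ to $L^2(I)$. We assume that, for some $s>0$, $C_S\ge1$ and $\xi\in[0,1]$, every $\phi\in L^2(I)$ satisfies
$$\|\phi\|_{-s}\le C_S\big(\|T^*\phi\|_U+\xi\|\phi\|\big),\qquad \|T^*\phi\|_U\le C_S\big(\|\phi\|_{-s}+\xi\|\phi\|\big).\tag{S$_\xi$}$$

The *continuum first layer* is that of Benko et al. (2026), with $h(\theta,x)=(\theta_0+\theta'\cdot x)_+$ and $U=L^2_\omega(\Omega)$. Here $\Omega\subset\mathbb R^{d+1}$ is open and contains $0$. The smooth weight $\omega\ge1$ satisfies $|\nabla\omega|\le C\omega$ and $\omega\ge c(1+|\theta|)^{q}$ for some $q>d+5$. We put $\mathcal W=W^{1,2}(\Omega)\cap L^2_\omega(\Omega)$.

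**Proposition 1.** *Let $s=(d+3)/2$.*

*(i) The continuum first layer satisfies* (S$_0$)*, and $T^*:L^2(I)\to\mathcal W$ is bounded.*

*(ii) Let $\theta_1,\dots,\theta_N$ be independent and uniform on $\mathbb S^d$. Let $Tu=\frac1N\sum_iu_ih(\theta_i,\cdot)$ and $\|u\|_U^2=\frac1N\sum_iu_i^2$. With probability at least $1-CN^{-1/2}$,* (S$_\xi$) *holds with $\xi=N^{-1/8}$ and $C_S=C_S(d)$.*

The second activation $\sigma$ is Lipschitz and *leaky*:
$$0<\kappa\le\sigma'\le1,\qquad \operatorname{Var}(\sigma')\le V<\infty.\tag{2}$$
This covers the leaky ReLU and the leaky softplus $\kappa t+(1-\kappa)\log(1+e^t)$. A *gate* of $\sigma$ at a function $z$ is a measurable function lying pointwise between the one-sided derivatives of $\sigma$ at $z$.

Let $(\Omega_2,\pi)$ be any probability space. A finite $\Omega_2$ gives a second layer of finite width. The parameters in (1) belong to $\mathbb H=L^2(\pi;\mathbb R\times U)$, and $|\Phi|$, $|a|$, $|u|$ denote $L^2(\pi)$ norms. Set
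$$z_\eta=Tu_\eta,\qquad r=\mathbf 1_D(f-f_\Phi),\qquad \mathscr R(\Phi)=\|r\|^2,\qquad \mathscr R_0=\|f\|_{L^2(D)}^2 .$$
Thus $\mathscr R_0$ is the risk of the zero network. Given gates $\chi_\eta$ at $z_\eta$, we write $\nabla\mathscr R=-2F$, where
$$F_\eta=(F^a_\eta,F^u_\eta)=\big(\langle r,\sigma(z_\eta)\rangle,\ a_\eta T^*(r\chi_\eta)\big).$$
All estimates hold for every jointly measurable choice of gates.

The target enters through one modulus. Let $\psi_k$ be the function obtained by averaging $f$ on the dyadic cubes of side $2^{-k}$, and let $\varepsilon_k=\|f-\psi_k\|$. With $m=\lceil s\rceil$ and $p=2s+2m+2$, define
$$\Upsilon(\lambda)=\inf_{0<\delta\le1,\ k\ge0}\big(\delta+\varepsilon_k+\delta^{-p}2^{ks}\lambda\big).$$
For every $f\in L^2(I)$ we have $\Upsilon(\lambda)\to0$ as $\lambda\to0$. If $f\in H^\gamma(I)$ with $0<\gamma\le1$, then $\varepsilon_k\le C2^{-k\gamma}$. Taking $2^{-k\gamma}\approx\delta$ and optimizing gives
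$$\Upsilon(\lambda)\le C\lambda^{1/(1+p+s/\gamma)}\qquad(\lambda\le1).\tag{3}$$

**Theorem 2.** *Assume* (S$_\xi$) *and* (2)*, and let $B,\varrho>0$. If $\|f\|\le B$, $\|r\|\le B$ and $|a|(1+|u|)\ge\varrho$, then*
$$\mathscr R(\Phi)\le C\,\Upsilon\Big((1+|\Phi|)\,|\nabla\mathscr R(\Phi)|+\xi\,(1+|\Phi|)^2\Big).$$
*The constant depends only on $d,s,C_S,\sigma,B,\varrho$. In particular, it is independent of $\Phi$ and of $(\Omega_2,\pi)$.*

The last hypothesis only excludes networks close to zero, because
$$\big|\sqrt{\mathscr R_0}-\sqrt{\mathscr R(\Phi)}\big|\le\|f_\Phi\|\le C|a|(1+|u|).\tag{4}$$
For $\xi=0$, it follows that $0$ and $\mathscr R_0$ are the only levels that can carry almost critical sequences in the sense of Cerami (1978).

### 2.2 Global convergence of training

For $\alpha,\beta\ge0$ the regularized objective is
$$\mathscr F_{\alpha,\beta}=\mathscr R+\mathscr P,\qquad \mathscr P(\Phi)=\alpha|\Phi|^2+\beta\int_{\Omega_2}\|\nabla u_\eta\|^2_{L^2(\Omega)}\,d\pi .$$
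We allow $\beta>0$ only for the continuum first layer. Let $A$ be the nonnegative self-adjoint operator of the closed form $\mathscr P$. A *solution* of the gradient flow is a curve $\Phi\in H^1_{\rm loc}([0,\infty);\mathbb H)$ with $A\Phi\in L^2_{\rm loc}([0,\infty);\mathbb H)$ such that, for some choice of gates,
$$\dot\Phi=F-A\Phi\qquad\text{for a.e. }t.\tag{5}$$

**Theorem 3.** *Assume* (S$_\xi$) *and* (2)*, and let $\|f\|\le B$. Let $\Phi$ solve* (5) *with*
$$\sqrt{\mathscr R(\Phi(0))}\le\sqrt{\mathscr R_0}-\varrho,\qquad|\Phi(0)|\le B,\qquad\mathscr P(\Phi(0))\le(\alpha+\beta)B^2 .$$
*Whenever $\Theta:=\min\{t,\ 1/\xi,\ 1/(\alpha+\beta)\}\ge2$,*
$$\mathscr F_{\alpha,\beta}(\Phi(t))\le C\,\Upsilon\Big(\frac1{\log\Theta}\Big).$$
*The constant depends only on the quantities listed in Theorem 2 and, if $\beta>0$, on $(\Omega,\omega)$.*

Since $\mathscr F_{\alpha,\beta}\ge0$, the same bound holds for $\mathscr F_{\alpha,\beta}(\Phi(t))-\inf\mathscr F_{\alpha,\beta}$. The requirement of beating the zero network also appears in Pham and Nguyen (2021), alongside their convergence assumption.

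**Corollary 4.** *Assume* (S$_0$) *and* (2)*, and let $\alpha=\beta=0$.*

*(i) Along every solution the risk tends to $0$ or to $\mathscr R_0$. The limit is $0$ if $\mathscr R(\Phi(0))\le\mathscr R_0$ and $a(0)\ne0$.*

*(ii) Let $\sigma\in C^1$, $c>0$ and $\mathscr R(\Phi_0)<\mathscr R_0$. If each $\Phi_{n+1}$ minimizes $\mathscr R+c\,|\cdot-\Phi_n|^2$, then $\mathscr R(\Phi_n)\to0$.*

Part (i) includes the usual mean-field initialization, in which $a$ is centered and independent of $u$. Part (ii) concerns the implicit Euler scheme, which Benko et al. (2026) suggest for several layers.

One can also regularize in both variables. Let $\Omega_2$ be a bounded Lipschitz domain with normalized Lebesgue measure, and add $\beta|\nabla_\eta\Phi|^2$ to $\mathscr P$. We call the result the *full penalty*.

**Corollary 5.** *Take the continuum first layer and the full penalty, and let $\sigma$ satisfy* (2) *with $\sigma'$ Lipschitz. Fix $\Phi_0\in L^\infty(\pi;\mathbb R\times U)$ with finite full penalty and $\mathscr R(\Phi_0)<\mathscr R_0$. The solutions starting at $\Phi_0$ satisfy $\mathscr F_{\alpha,\beta}(\Phi(t))\to0$ as $t\to\infty$ and $\alpha,\beta\to0$, at arbitrary relative speeds.*

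Existence and regularity need no smallness assumption.

**Proposition 6.** *Take either first layer of Proposition 1, and assume* (2)*.*

*(i) Every $\Phi_0\in L^\infty(\pi;\mathbb R\times U)$ with finite penalty starts a global solution of* (5)*, provided that $\sigma'$ is Lipschitz or $\Omega_2$ is finite. In the first case the full penalty is also allowed.*

*(ii) Take the continuum first layer and the original penalty, with $\alpha,\beta>0$. At every stationary point, $u_\eta\in C^{2,\gamma}_{\rm loc}(\Omega)$ for a.e. $\eta$ and all $\gamma<1$. If $\Omega_2$ is finite and $\sigma\in C^1$, a minimizer exists and is stationary.*

### 2.3 Arbitrary depth

Now let $u\in U^n$ and $z=Tu\in L^2(I;\mathbb R^n)$. The network is $G(w,z(x))$, where the *head* $G$ has finitely many weights $w$. We assume that $G$ is definable in an o-minimal expansion of the real field. By Wilkie (1996), this includes all finite networks built from tanh, sigmoid, softplus, SiLU and softmax.

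Let $w(t)$ be a continuous curve. Put $G_t=G(w(t),\cdot)$ and $r=\mathbf 1_D(f-G_t(z))$. We only require
$$\dot u=T^*\big(r\,\nabla G_t(z)\big),\qquad\sup_t\|r\|<\infty,\qquad\int_0^\infty|\dot u|^2dt<\infty.\tag{6}$$
By energy dissipation, (6) holds when $(u,w)$ follows the gradient flow of half the risk. A nonnegative penalty or a constraint on $w$ is allowed.

**Theorem 7.** *Assume* (S$_0$) *and* (6)*. Suppose that $\nabla G_t$ is bounded and Lipschitz on $\mathbb R^n$, uniformly in $t$.*

*(i) The backpropagated error satisfies $\displaystyle\frac1t\int_0^t\|r\,\nabla G(z)\|_{L^1(I)}\to0$.*

*(ii) If moreover $|\nabla G_t(y)|\ge c>0$ and $|y\cdot\nabla G_t(y)-G_t(y)|\le C$ for all $t$ and $y$, then $\displaystyle\frac1t\int_0^t\|r\|^2\to0$.*

No condition on the initial risk is needed here.

## 3 Examples

**Example 1: Finite networks.** Consider
$$\frac1n\sum_{j=1}^na_j\,\sigma\Big(\frac1N\sum_{i=1}^Nu_{ji}\,h(\theta_i,x)\Big),$$
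with the leaky ReLU, random $\theta_i$ as in Proposition 1, no penalty, and $f\in H^1(I)$. With probability at least $1-CN^{-1/2}$, Theorem 3 and (3) give
$$\mathscr R(\Phi(t))\le C\big(\log\min\{t,N\}\big)^{-2/(5d+23)}\qquad(t,N\ge2).$$
This holds simultaneously for all $n\ge1$ and all initializations allowed in Theorem 3.

In the remaining examples the first layer is the continuum one. The flows in Examples 2 and 3 are global, since their vector fields are locally Lipschitz and energy dissipation prevents blow-up.

**Example 2: Pyramidal networks.** Let $G=W_L\sigma(\cdots\sigma(W_1\sigma(z)))$, with the leaky softplus and widths $n\ge n_1\ge\dots\ge n_L=1$. Then
$$|\nabla G|\ge\kappa^L\prod_\ell s_{\min}(W_\ell).$$
Since $|t\sigma'(t)-\sigma(t)|\le\log2$, induction over the layers bounds $z\cdot\nabla G-G$ when the weights are bounded. The risk is monotone in time, so Theorem 7 has two consequences.

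- Under the constraint $W_\ell W_\ell^\top=\mathrm{Id}$, the gradient flow drives the risk to zero from every initialization, at every depth.
- Without the constraint, the risk tends to zero unless the singular values of some $W_\ell(t)$ accumulate at $0$ or $\infty$.

The second statement is a dynamic, infinite-data counterpart of the full-rank criterion of Nguyen and Hein (2017).

**Example 3: Reversible residual networks.** Let $G$ be a fixed coordinate of a composition of blocks
$$(z',z'')\mapsto\big(z'',\ z'+W'\tanh(Wz''+b)\big),$$
as in Gomez et al. (2017). Train with any positive weight decay on the head, so that its weights stay bounded. Each block $\Psi$ is then uniformly bi-Lipschitz, has bounded second derivatives, and satisfies $|D\Psi(z)z-\Psi(z)|\le C$. These properties pass to compositions. Hence the time average of the risk tends to zero from every initialization.

**Example 4: The hypotheses are needed.** Let $D=I$, and choose $u$ with $Tu=z=x_1-\frac12$. Let $r\ne0$ be supported in $\{z<0\}$ and orthogonal to $z$.

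With a ReLU in the second layer, the network $z_+$ is stationary for the target $z_++r$.

With the leaky ReLU and three hidden layers, the head $\sigma(\sigma(z))+\kappa\sigma(-\sigma(z))$ equals $(1-\kappa^2)z_+$. On $\{z<0\}$ its derivative in $z$ vanishes, and its derivatives in its four weights are multiples of $z$. It is therefore stationary for the target $(1-\kappa^2)z_++r$.

In both cases $0<\mathscr R<\mathscr R_0$.

## 4 Conclusion

The variational formulation loses convexity at the second hidden layer, but its gradient flow still reaches the global infimum of the risk. The Sobolev structure of the first layer takes the place of convexity: weights large enough to create oscillations at some scale also allow test functions that resolve that scale. Polynomial rates, and a first layer whose neurons move, remain open.

## A Technical appendices

### A.1 Proof of Proposition 1

Let $T_\circ v=\int_{\mathbb S^d}h(\theta,\cdot)v(\theta)\,d\theta$, with the normalized surface measure. We use Theorem 2.3 of Liu et al. (2025); see also Bach (2017). It states that $T_\circ$ maps $L^2(\mathbb S^d)$ onto $H^{(d+3)/2}(I)$, and that the quotient norm is equivalent to the Sobolev norm. By duality, the function $\hat\phi(\theta):=\langle\phi,h(\theta,\cdot)\rangle$ satisfies
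$$\|\hat\phi\|_{L^2(\mathbb S^d)}\asymp\|\phi\|_{-s}.$$

(i) We have $T^*\phi=\hat\phi/\omega$, and $\hat\phi$ is positively $1$-homogeneous. In polar coordinates,
$$\|T^*\phi\|_U^2=c_d\int_{\mathbb S^d}\hat\phi(\theta)^2\Big(\int_0^\infty\frac{\mathbf 1_\Omega(\rho\theta)\,\rho^{d+2}}{\omega(\rho\theta)}\,d\rho\Big)d\theta .$$
The inner integral is bounded above by the growth of $\omega$, and below because $0\in\Omega$. This proves (S$_0$). Moreover,
$$|\hat\phi/\omega|+|\nabla(\hat\phi/\omega)|\le C(1+|\theta|)\|\phi\|/\omega,$$
and the right side is square integrable.

(ii) The kernel of $TT^*$ is an average of $N$ independent bounded kernels, whose mean is the kernel of $T_\circ T_\circ^*$. The expected squared Hilbert–Schmidt distance between the two operators is therefore at most $C/N$. By Markov's inequality, with the stated probability,
$$\big|\|T^*\phi\|_U^2-\|\hat\phi\|^2_{L^2(\mathbb S^d)}\big|\le N^{-1/4}\|\phi\|^2\quad\text{for all }\phi .\qquad\square$$

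### A.2 Proof of Theorem 2

Let $\mathcal D_j$ be the family of dyadic subcubes of $I$ of side $2^{-j}$. For a cube $Q$ of side $\ell_Q$, put $\|v\|_Q^2=|Q|^{-1}\int_Qv^2$. All polynomials have degree at most $m$. Let $\Pi_j$ be the orthogonal projection onto functions that are polynomial on each cube of $\mathcal D_j$.

The Bramble–Hilbert lemma and interpolation give $\|g-\Pi_jg\|\le C2^{-js}\|g\|_{H^s}$. Hence $\|\phi\|_{-s}\le C2^{-js}\|\phi\|$ whenever $\Pi_j\phi=0$. By (S$_\xi$) and duality,
$$\|Tv\|\le C\|v\|_U,\qquad\|Tv-\Pi_jTv\|\le C(2^{-js}+\xi)\|v\|_U.\tag{A.1}$$
For a polynomial $P\ne0$ and $\lambda>0$ we also have
$$\ell_Q\sup_Q|\nabla P|\le C\|P\|_Q,\qquad\big|\{x\in Q:|P(x)|\le\lambda\sup_Q|P|\}\big|\le C\lambda^{1/m}|Q|.\tag{A.2}$$
The first inequality is equivalence of norms in finite dimension. The second is the Remez-type inequality of Brudnyi and Ganzburg (1973).

Fix $0<\delta\le\delta_0$, where $\delta_0\le1/4$ is a small constant, and set $\tau=\delta^{2m+1}$. A *bump* on $Q$ is a smooth function $g$, compactly supported in the interior of $Q$, with $|\nabla^ig|\le C(\delta^2\ell_Q)^{-i}$ for $0\le i\le m$.

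**Lemma A.1.** *(i) Let $b$ be a Borel function on $Q$. Suppose that $|b|$, and the variation of $b$ on every axis-parallel segment, are at most $C_0$. Then there is a bump $g$ with $\|g-b\|_Q\le C\delta$, with constants depending only on $C_0,d,m$.*

*(ii) For bumps $g_Q$ on finitely many non-overlapping subcubes of $I$,*
$$\Big\|\sum c_Qg_Q\Big\|_{H^s}^2\le C\delta^{-4s}\sum c_Q^2\,|Q|\,\ell_Q^{-2s}.$$

*Proof.* (i) Rescale so that $Q=I$. Let $\tilde b$ equal $b$ on $[2\delta^2,1-2\delta^2]^d$ and zero elsewhere. Its variation on every axis-parallel line is at most $3C_0$, so $\|\tilde b(\cdot+v)-\tilde b\|_{L^1}\le C|v|$. Let $g$ be its convolution with a fixed mollifier of radius $\delta^2$. Then $g$ is a bump and $\|g-b\|_{L^1(Q)}\le C\delta^2$. Both functions are bounded, so the $L^2$ estimate follows.

(ii) The supports are disjoint, so the inequality holds with $s$ replaced by $0$ or by $m$. Interpolate the linear map $c\mapsto\sum c_Qg_Q$ between these two weighted $\ell^2$ spaces. $\square$

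The next lemma inverts a gate, with no restriction on the size of the preactivation.

**Lemma A.2.** *Let $\varphi$ satisfy* (2)*, let $y\in L^2(Q)$, and let $\chi$ be a gate of $\varphi$ at $y$. Suppose that a polynomial $P$ satisfies*
$$\|y-P\|_Q<\tau\,\ell_Q\sup_Q|\nabla P|.$$
*Then there is a bump $g$ with $\|\chi g-1\|_Q\le C\delta$.*

*Proof.* Rescale so that $Q=I$. Put $o=\sup|\nabla P|>0$ and $\lambda=\delta^{2m}$. Let $\chi_0=\varphi'_+(P)$, where $\varphi_+'$ is the right derivative, and let $\mu$ be the total variation measure of $\varphi''$.

By Chebyshev's inequality, $|y-P|\le\lambda o$ outside a set of measure at most $\tau^2/\lambda^2=\delta^2$. Outside that set,
$$|\chi-\chi_0|\le\mu\big([P-\lambda o,\,P+\lambda o]\big).$$
For every $c\in\mathbb R$, (A.2) gives $o\le C\sup|P-c|$, and hence $|\{|P-c|\le\lambda o\}|\le C\delta^2$. Fubini's theorem now yields
$$\int_Q|\chi-\chi_0|\le\delta^2+\int_{\mathbb R}\big|\{|P-c|\le\lambda o\}\big|\,d\mu(c)\le C\delta^2 .$$
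Since $|\chi-\chi_0|\le1$, we get $\|\chi-\chi_0\|_Q\le C\delta$.

On every line, $P$ has at most $m$ intervals of monotonicity. Thus $b=1/\chi_0$ has variation at most $mV/\kappa^2$ on every segment. Take $g$ from Lemma A.1(i), and write $\chi g-1=\chi(g-b)+(\chi-\chi_0)b$. $\square$

The bump is an explicit smoothing of $1/\varphi_+'(P)$, so it depends measurably on any parameters.

**Proposition A.3.** *Let $\|f\|,\|r\|\le B$ and $a\ne0$. For all $\delta\le\delta_0$ and $k\ge0$,*
$$|\langle r,f\rangle|\le C(\delta+\varepsilon_k)+C\delta^{-p}2^{ks}(1+|a||u|)\Big(\frac{|F^u|}{|a|}+\xi\Big).$$

*Proof.* **Step 1: normalization.** Let $\mathbb E$ denote integration in $\eta$ against the probability measure $a_\eta^2\,d\pi/|a|^2$. For $a_\eta\neq0$ put
$$\lambda_\eta=a_\eta/|a|^2,\qquad y_\eta=z_\eta/\lambda_\eta,\qquad\varphi_\eta(t)=\sigma(\lambda_\eta t)/\lambda_\eta .$$
Each $\varphi_\eta$ satisfies (2) with the same $\kappa$ and $V$, and $\chi_\eta$ is a gate of $\varphi_\eta$ at $y_\eta$. Furthermore,
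$$f_\Phi=\mathbb E\,\varphi_\eta(y_\eta),\qquad\mathbb E\|u_\eta/\lambda_\eta\|_U^2\le|a|^2|u|^2,\qquad\mathbb E\|T^*(r\chi_\eta)\|_U^2=\frac{|F^u|^2}{|a|^2}.\tag{A.3}$$

Set
$$M=2^{ks}(1+|a||u|),\qquad\Lambda=\frac M{\delta\tau},$$
and let $K>k$ be the least integer with $2^{Ks}\ge\Lambda$. If $\xi>2^{-Ks}$, then $\delta^{-p}M\xi\ge2^{-s}$ and the claim is trivial. We therefore assume $\xi\le2^{-Ks}$.

For $Q\in\mathcal D_j$, let $P_{\eta,Q}$ be the restriction of $\Pi_jy_\eta$ to $Q$. Define the local error and the local oscillation by
$$e_\eta(Q)=\|y_\eta-P_{\eta,Q}\|_Q,\qquad o_\eta(Q)=\ell_Q\sup_Q|\nabla P_{\eta,Q}|.$$
By (A.1)–(A.3), for $k\le j\le K$,
$$\sum_{Q\in\mathcal D_j}|Q|\,\mathbb E\,e_\eta(Q)^2\le C4^{-js}M^2,\qquad\sum_{Q\in\mathcal D_k}|Q|\,\mathbb E\,o_\eta(Q)^2\le C4^{-ks}M^2.\tag{A.4}$$

**Step 2: stopping time.** Call $\eta$ *resolved* on $Q$ if $e_\eta(Q)<\tau o_\eta(Q)$, and let $q(Q)$ be the probability of this event. Let $\mathcal S$ consist of the maximal cubes, among those of levels $k,\dots,K$, that satisfy
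$$q(Q)\ge(\Lambda\ell_Q^s)^{-2}.\tag{A.5}$$
Let $\mathcal U$ consist of the cubes of $\mathcal D_K$ contained in no cube of $\mathcal S$. Then $\mathcal S\cup\mathcal U$ partitions $I$, and $\psi_k$ has a constant value $\psi_Q$ on each of its cubes.

On $\mathcal S$, enough gates can be inverted. On $\mathcal U$ we show instead that the network is almost constant on each cube: there are numbers $c_Q$ with
$$\sum_{Q\in\mathcal U}|Q|\,\|f_\Phi-c_Q\|_Q^2\le C\delta^2.\tag{A.6}$$

**Step 3: proof of (A.6).** Fix $x$ in a cube of $\mathcal U$, and let $Q_k\supset\dots\supset Q_K$ be the dyadic cubes containing it. Write $e_j=e_\eta(Q_j)$ and $o_j=o_\eta(Q_j)$.

On $Q_{j+1}$, the difference $P_{\eta,Q_{j+1}}-P_{\eta,Q_j}$ is the projection of $y_\eta-P_{\eta,Q_j}$. Hence (A.2) gives $o_{j+1}\le\frac12o_j+Ce_j$. If $\delta_0$ is small enough, it follows that
$$o_{j+1}\le\tfrac34o_j\ \text{ if $\eta$ is resolved on }Q_j,\qquad o_{j+1}\le Ce_j/\tau\ \text{ otherwise}.$$
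Put $b_k=o_k$, and $b_j=e_{j-1}$ for $j>k$.

If $\eta$ is not resolved on $Q_K$, then $o_K\le e_K/\tau$. Otherwise, let $j\ge k$ be the least index such that $\eta$ is resolved on all of $Q_j,\dots,Q_K$. Then $o_j\le Cb_j/\tau$ and $o_K\le(3/4)^{K-j}o_j$. In either case,
$$e_K+o_K\le\frac C\tau\Big(e_K+\sum_{j=k}^K(3/4)^{K-j}\,b_j\,\mathbf 1\{\eta\text{ resolved on }Q_j\}\Big).$$
No $Q_j$ satisfies (A.5), so $q(Q_j)^{1/2}<2^{js}/\Lambda$. By the Cauchy–Schwarz inequality,
$$\mathbb E(e_K+o_K)\le\frac C\tau\Big((\mathbb E e_K^2)^{1/2}+\sum_{j=k}^K(3/4)^{K-j}\,\frac{2^{js}}\Lambda\,(\mathbb E b_j^2)^{1/2}\Big).$$
As a function of $x$, $(\mathbb E b_j^2)^{1/2}$ has $L^2$ norm at most $C2^{-js}M$, by (A.4). Likewise $(\mathbb E e_K^2)^{1/2}$ has norm at most $CM/\Lambda$. Summing the geometric series gives
$$\big\|\mathbb E(e_K+o_K)\big\|_{L^2(\bigcup\mathcal U)}\le\frac{CM}{\tau\Lambda}=C\delta .$$

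For $Q\in\mathcal U$ with center $x_Q$, take $c_Q=\mathbb E\,\varphi_\eta(P_{\eta,Q}(x_Q))$. Each $\varphi_\eta$ is $1$-Lipschitz, so Minkowski's inequality gives
$$\|f_\Phi-c_Q\|_Q\le\mathbb E\big(e_\eta(Q)+\sqrt d\,o_\eta(Q)\big).$$
This proves (A.6).

**Step 4: test functions.** For $Q\in\mathcal S$ and $\eta$ resolved on $Q$, let $g_{\eta,Q}$ be the bump of Lemma A.2 divided by $q(Q)$. For unresolved $\eta$, let $g_{\eta,Q}=0$. Averaging over the resolved $\eta$ gives
$$\big\|\mathbb E(\chi_\eta g_{\eta,Q})-1\big\|_Q\le C\delta .$$

For $Q\in\mathcal U$, take a bump $\zeta_Q\ge0$ with $\|\zeta_Q-1\|_Q\le C\delta$. Put $\bar\chi=\mathbb E\chi_\eta\in[\kappa,1]$. Choose $\nu_Q\in[1,1/\kappa]$ so that the bounded function
$$v_Q=(\nu_Q\bar\chi-1)\zeta_Q$$
has zero integral over $Q\cap D$. Set $g_{\eta,Q}=\nu_Q\zeta_Q$ for all $\eta$. Then
$$\mathbb E(\chi_\eta g_{\eta,Q})-1=v_Q+(\zeta_Q-1).$$
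By the choice of $\nu_Q$,
$$\Big|\int_Qr\,v_Q\Big|=\Big|\int_{Q\cap D}\big((f-\psi_k)-(f_\Phi-c_Q)\big)v_Q\Big|\le C|Q|\big(\|f-\psi_k\|_Q+\|f_\Phi-c_Q\|_Q\big).$$

Define $g_\eta=\sum_{Q\in\mathcal S\cup\mathcal U}\psi_Q\,g_{\eta,Q}$. We sum the estimates above, using Cauchy–Schwarz, (A.6) and $\sum\psi_Q^2|Q|\le B^2$. The result is
$$\big|\mathbb E\langle r\chi_\eta,g_\eta\rangle-\langle r,\psi_k\rangle\big|\le C(\delta+\varepsilon_k).\tag{A.7}$$

**Step 5: cost.** By Lemma A.1(ii), (A.5) and $2^{Ks}\le2^s\Lambda$,
$$\mathbb E\|g_\eta\|^2_{H^s}\le C\delta^{-4s}\Big(\sum_{Q\in\mathcal S}\psi_Q^2|Q|\frac{\ell_Q^{-2s}}{q(Q)}+\sum_{Q\in\mathcal U}\psi_Q^2|Q|\,4^{Ks}\Big)\le C\delta^{-4s}\Lambda^2=C\delta^{-2p}M^2 .$$
By (S$_\xi$) and (A.3),
$$\big|\mathbb E\langle r\chi_\eta,g_\eta\rangle\big|\le\big(\mathbb E\|r\chi_\eta\|_{-s}^2\big)^{1/2}\big(\mathbb E\|g_\eta\|^2_{H^s}\big)^{1/2}\le C\delta^{-p}M\Big(\frac{|F^u|}{|a|}+\xi\Big).$$
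Combine this with (A.7) and $|\langle r,f-\psi_k\rangle|\le B\varepsilon_k$. $\square$

*Proof of Theorem 2.* We have
$$\mathscr R=\langle r,f\rangle-\langle r,f_\Phi\rangle,\qquad|\langle r,f_\Phi\rangle|=\Big|\int a_\eta F^a_\eta\,d\pi\Big|\le|\Phi||F|.$$
The hypothesis $|a|(1+|u|)\ge\varrho$ gives $(1+|a||u|)/|a|\le C(1+|u|)$. Proposition A.3 therefore yields
$$\mathscr R\le C(\delta+\varepsilon_k)+C\delta^{-p}2^{ks}\big((1+|\Phi|)|F|+\xi(1+|\Phi|)^2\big).$$
For $\delta_0<\delta\le1$ this holds trivially, since $\mathscr R\le B^2$. Take the infimum over $\delta$ and $k$. $\square$

### A.3 Proofs of Theorem 3 and Corollary 4

Along a solution, $t\mapsto z_\eta(t,x)$ is absolutely continuous for a.e. $(\eta,x)$. The activation is differentiable outside a countable set, and $\dot z_\eta=0$ a.e. on the preimage of that set. Hence $\partial_t\sigma(z_\eta)=\chi_\eta\dot z_\eta$ a.e., for any gates. It follows that
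$$\dot{\mathscr R}=-2(F,\dot\Phi)_{\mathbb H},\qquad\dot{\mathscr P}=2(A\Phi,\dot\Phi)_{\mathbb H},\qquad\dot{\mathscr F}_{\alpha,\beta}=-2|\dot\Phi|^2.\tag{A.8}$$
Put $L(t)=1+|\Phi(0)|+\int_0^t|\dot\Phi|$, so that $1+|\Phi|\le L$. Since $\int_0^\infty|\dot\Phi|^2\le C$, the Cauchy–Schwarz and Hardy inequalities give
$$L(t)\le C\sqrt{1+t},\qquad\int_1^\infty\frac{L(t)^2}{t^2}\,dt\le C.\tag{A.9}$$

*Proof of Theorem 3.* The function $\Upsilon$ is nondecreasing, $\Upsilon(\lambda)\ge\lambda$, and $\Upsilon(c\lambda)\le c\Upsilon(\lambda)$ for $c\ge1$. Since the objective is bounded along the flow, we may assume that $\Theta$ is large. Then
$$\sqrt{\mathscr F_{\alpha,\beta}(\Phi(0))}\le\sqrt{\mathscr R_0}-\varrho/2 .$$
By (A.8) and (4), Theorem 2 applies at all times with a fixed constant.

The formula for $F$ and Proposition 1(i) give $\mathscr P(F)\le C(\alpha+\beta)L^2$. Since $\mathscr P(\Phi)\le C$,
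$$\tfrac12\dot{\mathscr P}+|A\Phi|^2=(A\Phi,F)_{\mathbb H}\le\mathscr P(\Phi)^{1/2}\mathscr P(F)^{1/2}\le C\Theta^{-1/2}L .$$
Let $t_*=\Theta^{1/4}\le t$. Integration gives
$$\sup_{[0,t_*]}\mathscr P(\Phi)+\int_0^{t_*}|A\Phi|^2\le C\Theta^{-1/8}.$$
By (5), $\int_0^{t_*}|F|^2\le C$. Together with (A.9) and Cauchy–Schwarz, this gives
$$\int_1^{t_*}L(t')\,|F(t')|\,\frac{dt'}{t'}\le C .$$
So there is $t_1\in[1,t_*]$ with $L(t_1)|F(t_1)|\le C/\log\Theta$. Also $\xi L(t_1)^2\le C\Theta^{-3/4}$. Monotonicity and Theorem 2 now give
$$\mathscr F_{\alpha,\beta}(\Phi(t))\le\mathscr F_{\alpha,\beta}(\Phi(t_1))\le C\,\Upsilon(1/\log\Theta)+C\Theta^{-1/8}.$$
The first term absorbs the second. $\square$

*Proof of Corollary 4.* (i) Here $F=\dot\Phi$. By (A.9), $\int_1^\infty L|F|\,dt/t<\infty$, so $L|F|\to0$ along a sequence of times tending to infinity. If the limit of the risk differs from $\mathscr R_0$, then (4) and Theorem 2 show that it is $0$.

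Suppose that $\mathscr R(\Phi(0))\le\mathscr R_0$ and the limit is $\mathscr R_0$. Then the solution is constant. If $a\ne0$, this forces $T^*(r\chi_\eta)=0$ for some $\eta$. By (S$_0$), $r=0$.

(ii) Minimality gives
$$c\,|\Phi_{n+1}-\Phi_n|^2\le\mathscr R(\Phi_n)-\mathscr R(\Phi_{n+1}),\qquad\nabla\mathscr R(\Phi_{n+1})=-2c\,(\Phi_{n+1}-\Phi_n).$$
Hence $\sum|\nabla\mathscr R(\Phi_n)|^2<\infty$ and $|\Phi_n|\le C\sqrt{n+1}$. It follows that $\liminf(1+|\Phi_n|)|\nabla\mathscr R(\Phi_n)|=0$. Conclude by (4), Theorem 2 and monotonicity. $\square$

### A.4 Proofs of Proposition 6 and Corollary 5

Both first layers of Proposition 1 map $U$ boundedly into Lipschitz functions, hence compactly into $C(I)$. We always have $|F_\eta|\le C\|r\|(1+|\Phi_\eta|)$. If $\sigma'$ is Lipschitz, then also
$$|F(\Phi)-F(\bar\Phi)|\le C\big(|\Phi|,\|\bar\Phi\|_{L^\infty(\pi)}\big)\,|\Phi-\bar\Phi|.\tag{A.10}$$
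This follows from $\|r-\bar r\|\le C|\Phi-\bar\Phi|$, from $\|\chi_\eta-\bar\chi_\eta\|_\infty\le C\|u_\eta-\bar u_\eta\|_U$, and from the decomposition
$$ar\chi-\bar a\bar r\bar\chi=(a-\bar a)r\chi+\bar a(r-\bar r)\chi+\bar a\bar r(\chi-\bar\chi).$$

*Proof of Proposition 6.* (i) Let $\sigma'$ be Lipschitz. The semigroup $e^{-tA}$ contracts both $\mathbb H$ and $L^\infty(\pi;\mathbb R\times U)$. For the full penalty this holds because the additional factor is the Neumann heat semigroup in $\eta$.

For short times, Duhamel's formula therefore defines a contraction on a set of continuous $\mathbb H$-valued curves with a fixed $L^\infty$ bound. Its fixed point is a solution, by maximal $L^2$ regularity for self-adjoint operators. The residual stays bounded by (A.8). Gronwall's lemma then bounds the $L^\infty$ norm on bounded time intervals, so the solution is global.

If $\Omega_2$ is finite, replace $\sigma$ by mollifications $\sigma_n$. The corresponding solutions $\Phi^n$ are locally bounded in $H^1$, and $A\Phi^n$ is locally bounded in $L^2$. By compactness of $T$, a subsequence of $(a^n,z^n)$ converges locally uniformly. Any weak-$*$ limit of $\sigma_n'(z^n)$ is a gate at the limit $z$. We can thus pass to the weak limit in (5).

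(ii) At a stationary point, $u_\eta$ solves the Euler–Lagrange equation of the shallow functional of Benko et al. (2026), with target $z_\eta+a_\eta r\chi_\eta\in L^2(D)$. That functional is strictly convex, so $u_\eta$ is its minimizer. Their Theorem 3 states that this minimizer belongs to $C^{2,\gamma}_{\rm loc}(\Omega)$ for all $\gamma<1$.

For finite $\Omega_2$, the direct method gives a minimizer, since $T$ is compact. If $\sigma\in C^1$, the objective is Gateaux differentiable on its domain, so the minimizer is stationary. $\square$

*Proof of Corollary 5.* Let $\bar\Phi$ be the unpenalized solution from $\Phi_0$. It is bounded in $L^\infty(\pi)$ on bounded time intervals. Fix $t_0>0$, and let $\alpha,\beta\to0$.

On the form domain, $|v-e^{-tA}v|^2\le t\,\mathscr P(v)$. Hence $e^{-tA}\to\mathrm{Id}$ strongly, uniformly on $[0,t_0]$. Duhamel's formula, (A.9), (A.10) and Gronwall's lemma give $\Phi\to\bar\Phi$ in $C([0,t_0];\mathbb H)$. By (A.8) and weak lower semicontinuity,
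$$\limsup_{\alpha,\beta\to0}\mathscr F_{\alpha,\beta}(\Phi(t_0))\le\mathscr R(\Phi_0)-2\int_0^{t_0}|\dot{\bar\Phi}|^2=\mathscr R(\bar\Phi(t_0)).$$
The objective does not increase after $t_0$. The right side tends to $0$ as $t_0\to\infty$, by Corollary 4. $\square$

### A.5 Proof of Theorem 7

(i) Let $[\,\cdot\,]$ denote truncation to $[-1,1]$, and set
$$X_t(c,y)=[c-G_t(y)]\,\nabla G_t(y).$$
This map is bounded and Lipschitz in $(c,y)$, uniformly in $t$. Define
$$\mathscr D(t)=\big\langle r\nabla G_t(z),X_t(f,z)\big\rangle=\int_I\min(r^2,|r|)\,|\nabla G_t(z)|^2\,dx .$$
Fix $\delta\le\delta_0$ and $k$. Let $K$ be the least integer with $2^{Ks}\ge2^{ks}(1+|u|)/\delta$. By (A.1),
$$\|X_t(f,z)-X_t(\psi_k,\Pi_Kz)\|\le C(\delta+\varepsilon_k).$$

Restrict a component of $X_t(\psi_k,\Pi_Kz)$ to a segment inside a cube of $\mathcal D_K$. All these restrictions belong to a single definable family of functions of one variable. Its parameters are $w$, the value of $\psi_k$, and the polynomial coefficients. In a definable family, the number of intervals of monotonicity is uniformly bounded (van den Dries, 1998, Chapter 3). The restrictions are uniformly bounded, so their variations are too.

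Lemma A.1, applied on each cube and to each component, gives a vector field $g$ with
$$\|g-X_t(\psi_k,\Pi_Kz)\|\le C\delta,\qquad\|g\|_{H^s}\le C\delta^{-2s}2^{Ks}.$$
By (S$_0$) and (6), $\|r\nabla G_t(z)\|_{-s}\le C|\dot u|$. Therefore
$$\mathscr D\le C(\delta+\varepsilon_k)+C\delta^{-2s-1}2^{ks}(1+|u|)\,|\dot u|.$$

Put $L(t)=1+|u(0)|+\int_0^t|\dot u|$. Since $\dot u\in L^2(0,\infty)$, we have $L(t)=o(\sqrt t)$. Hence
$$\int_0^t(1+|u|)|\dot u|\le\tfrac12L(t)^2=o(t).$$
Let $t\to\infty$, and then $\delta\to0$ and $k\to\infty$. This gives $\frac1t\int_0^t\mathscr D\to0$. Finally, Cauchy–Schwarz gives
$$\|r\nabla G_t(z)\|_{L^1}^2\le\mathscr D\int_I\max(1,|r|)\le C\mathscr D,$$
and (i) follows from Jensen's inequality.

(ii) Part (i) and $|\nabla G_t|\ge c$ give $\frac1t\int_0^t\|r\|_{L^1}\to0$. By (6) and the remaining hypothesis,
$$\frac12\frac d{dt}|u|^2=\langle r,\,z\cdot\nabla G_t(z)\rangle\le\langle r,f\rangle-\|r\|^2+C\|r\|_{L^1}.$$
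Moreover, $\langle r,f\rangle\le\|\psi_k\|_\infty\|r\|_{L^1}+C\varepsilon_k$. Integrating in time gives
$$\limsup_{t\to\infty}\frac1t\int_0^t\|r\|^2\le C\varepsilon_k .$$
Letting $k\to\infty$ completes the proof. $\square$
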